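# Universal Training Instances for Online Learning of STRIPS Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that learns a lifted action model online can only discover what its training instance exposes. We ask whether there is a *universal* instance: one initial state, built from the names and arities of the predicates and operators alone, in which an agent that is never reset identifies whichever domain governs its environment. We answer this for fully observable, untyped STRIPS with positive preconditions and distinct action arguments, when any set of facts may serve as the initial state. A universal instance exists if and only if no predicate is nullary. In that case the least number of objects is $\Theta(U+D/\log D)$, where $D$ counts the lifted atoms available to the operators and $U$ counts those that mention only one parameter. The constants do not depend on the signature. We also determine, up to constants, the least number of objects when at most $F$ actions may fail, for every $F\ge D^2$. The upper bounds use an explicit instance and a particular choice of actions in the OLAM algorithm. The lower bounds hold for all deterministic learners.

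## Introduction

A lifted action model learned among a few objects can be used among many. Its quality, however, depends on the instance in which it was learned. The OLAM algorithm (Lamanna et al. 2021) illustrates both points. It chooses its own experiments, and its model is exact on the states reachable from the one in which it stops. In 14 of its 23 benchmark domains the final model was learned from a single instance. In 18 of them the model kept spurious preconditions, which the training instances gave no opportunity to refute.

This suggests choosing the instance as well as the actions. There are two difficulties. First, the instance has to be chosen before the domain is known. Second, experiments alter it: a successful action may irreversibly delete facts that later experiments need. It is therefore not clear whether one instance can serve for all domains, or how large it has to be.

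In this paper we settle both questions in the setting of OLAM. The domains are untyped STRIPS with positive preconditions, action arguments are distinct, states are fully observed, and there are no resets. The initial state may be any set of facts, as in a simulator that accepts arbitrary problem files.

We first show that universal instances exist exactly when there is no nullary predicate. We then determine their size. Let operator $op$ have $n_{op}$ parameters, on which $N_{op}$ atoms can be formed from the set $\mathcal P$ of predicates, and put

$$
A=\sum_{op}n_{op},\qquad U=|\mathcal P|\,A,\qquad D=\sum_{op}N_{op},\qquad W=\sum_{op}n_{op}N_{op}. \tag{1}
$$

If no predicate is nullary and at most $F\ge D^2$ actions may fail, the least number of objects is

$$
\Theta\!\left(U+\frac{D}{\log 2D}+\frac{W}{\log 2F}\right). \tag{2}
$$

The last term disappears when failures are unlimited. Logarithms are in base 2.

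For example, take one binary predicate and one operator of arity $n$. Reserving a tuple of objects for each candidate precondition takes about $n^3$ objects. The optimum is $\Theta(n^2/\log n)$, asymptotically less than one object per candidate. The saving comes from failed actions, which leave the state intact: the agent searches among many combinations of the same objects and uses up only the first that succeeds. The term $U$ shows that atoms on a single parameter still cost one object each.

## Related work

Offline methods take their traces as given. Stern and Juba (2017) and Juba, Le, and Stern (2021) learn safe models by discarding the preconditions that an observed action refutes. Walsh and Littman (2008) show that learning preconditions without a teacher can take exponentially many failures. Online methods, from OLAM to the recent learner for conditional and quantified effects of Jewett, Solow, and Saisubramanian (2026), select informative actions within supplied instances. Work on instance generation, e.g., (Müller et al. 2026), starts from a known domain. We know of no earlier bound on the size of an instance that suffices for all domains.

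The closest work on exact identification is that of Verma, Marpally, and Srivastava (2021), who recover a model with a number of queries linear in the number of candidate atoms. Each of their queries specifies its own initial state, so an experiment cannot damage the next one. That damage is what we have to account for.

Testing preconditions amounts to learning a conjunction with membership queries (Angluin 1988), or to group testing. De Bonis (2016) studies the trade-off between the number of group tests and the number of positive responses. Our proof of Theorem 6 uses the same kind of counting, although for us the expensive response is the negative one. In group testing any set can be queried. Here every query has to be present in one structure that is fixed beforehand and gradually consumed. A structure containing all possible queries would be exponentially large, as induced-universal graphs are (Moon 1965).

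We borrow three further ideas. Matching a counting bound by handling logarithmically many bits at a time goes back to Shannon (1949) and Lupanov (1958). Our experiments share objects through the two-share case of Shamir's (1979) secret sharing, that is, through a transversal design. Allocating the objects is an online matching problem of the kind studied by Feldman, Friedman, and Pippenger (1988), and we solve it with an exponential potential in the manner of Raghavan (1988).

## Problem

A *signature* $\Sigma=\langle\mathcal P,\mathcal O\rangle$ consists of finite nonempty sets of predicates and operator names, with their arities. An operator $op$ has parameters $x_1,\dots,x_{n_{op}}$, where $n_{op}\ge1$. Let $L_{op}$ be the set of all atoms on these parameters, repetitions allowed, so that

$$N_{op}=|L_{op}|=\sum_{p\in\mathcal P}n_{op}^{\,\mathrm{arity}(p)}.$$

The quantities $A,U,D,W$ are those of (1).

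**Definition 1** (Planning domain). *A* planning domain *assigns to each operator three subsets $\mathsf{pre}(op)$, $\mathsf{eff}^+(op)$, $\mathsf{eff}^-(op)$ of $L_{op}$, the last two being disjoint.*

A *state* is a set of ground atoms over a set $\mathcal C$ of objects. A *ground action* $op(\boldsymbol c)$ binds the parameters to a tuple $\boldsymbol c$ of distinct objects, and $\alpha(\boldsymbol c)$ is the corresponding grounding of $\alpha\in L_{op}$. The *view* of $op(\boldsymbol c)$ in a state $s$ is $\{\alpha\in L_{op}\mid\alpha(\boldsymbol c)\in s\}$. If the view contains $\mathsf{pre}(op)$, the action *succeeds*, adding its positive effects and deleting its negative ones. Otherwise it *fails* and the state is unchanged.

**Definition 2** (Equivalence). *Two domains are* equivalent *if they have the same transitions over every set of objects.*

This is correctness together with integrity, for all states and all sets of objects, in the terminology of Lamanna et al. (2021). Every subset of $L_{op}$ is a view in some state. Hence two domains are equivalent exactly when they agree on $\mathsf{pre}(op)$, $\mathsf{eff}^-(op)$ and $\mathsf{eff}^+(op)\setminus\mathsf{pre}(op)$ for every $op$.

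An *instance* is a pair $\langle\mathcal C,s_0\rangle$, where $\mathcal C$ is finite and $s_0$ is any state. The environment follows an unknown *ground-truth model* (GTM), whose sets we write $\mathsf{pre}'$ and $\mathsf{eff}'^{\pm}$. A *learner* is a deterministic procedure that knows $\Sigma$ and the instance. Starting from $s_0$, it attempts finitely many ground actions and then outputs a domain. After each attempt it is told whether the action succeeded, and it sees the state. It cannot reset the state. An object is *spent* once it has been an argument of a successful action.

**Definition 3** (Universal instance). *Let $F\in\mathbb N\cup\{\infty\}$. An instance is* $F$-universal *if there is a learner that, for every GTM over $\Sigma$, outputs an equivalent domain after at most $F$ failures. It is* universal *if it is $\infty$-universal. The least number of objects in an $F$-universal instance is denoted by $\mu_F(\Sigma)$.*

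An action changes only atoms formed from its own arguments. So, when no predicate is nullary, **a tuple of unspent objects has the same view as it had in $s_0$**. We use this observation throughout.

## Learning algorithm

We first recall the rules of OLAM. For each operator it keeps sets $\mathsf{pre}$, $\mathsf{eff}^+_?$, $\mathsf{eff}^-_?$, initially $L_{op}$, sets $\mathsf{eff}^+_!$, $\mathsf{eff}^-_!$, initially empty, and a family $\mathsf{pre}_\perp$, initially $\{\emptyset\}$. A failure with view $v$ inserts $\mathsf{pre}\setminus v$ into $\mathsf{pre}_\perp$. A success that turns view $v$ into $v'$ causes the updates

$$
\begin{gathered}
\mathsf{pre}\leftarrow\mathsf{pre}\cap v,\qquad
\mathsf{eff}^+_!\leftarrow\mathsf{eff}^+_!\cup(v'\setminus v),\qquad
\mathsf{eff}^-_!\leftarrow\mathsf{eff}^-_!\cup(v\setminus v'),\\
\mathsf{eff}^+_?\leftarrow\mathsf{eff}^+_?\cap v\cap v',\qquad
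\mathsf{eff}^-_?\leftarrow\mathsf{eff}^-_?\setminus(v\cup v').
\end{gathered}
$$

The learned domain $\mathcal M$ consists of $\mathsf{pre}$, $\mathsf{eff}^+_!$ and $\mathsf{eff}^-_!$. An action with view $v$ is *informative* if one of the following holds:

$$\mathsf{pre}\setminus v\notin\mathsf{pre}_\perp, \tag{3}$$

$$\mathsf{pre}\subseteq v\ \text{ and }\ \big(\mathsf{eff}^+_?\not\subseteq v\ \text{ or }\ \mathsf{eff}^-_?\cap v\neq\emptyset\big). \tag{4}$$

OLAM repeatedly plans to a state that offers an informative action and attempts that action. We call a run *eager* if, whenever the current state offers informative actions, it attempts one of them.

In the rest of this section no predicate is nullary and $F\ge D$. We construct an instance together with a way of choosing actions in it. Let

$$
b=\left\lceil\tfrac1{16}\log 2D\right\rceil,\qquad q=2^b,\qquad Q=q^2,\qquad \beta=\lfloor\log(2F/D)\rfloor\ge 1,
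$$

with $\beta=\infty$ if $F=\infty$.

**Tests.** The *owner* of a lifted atom is its first argument. Each parameter of $op$ owns $N_{op}/n_{op}$ atoms. An atom is *far* if it contains parameters $x_i,x_j$ with $i\not\equiv j\pmod Q$, and *near* otherwise. We partition $L_{op}$ in three steps.

1. Divide the near atoms into as few blocks as possible, so that each parameter owns at most one atom per block.
2. Divide the far atoms into as few blocks as possible, so that each parameter owns at most $b$ atoms per block.
3. Split every block into as few pieces of size at most $\beta$ as possible.

Each resulting piece $B$ gives a near or far *test* $(op,B)$.

**Objects.** Every object has a *position* $i$, and the learner uses it only as an $i$-th argument. The objects form disjoint *components* of three kinds. Each test has a set of *admissible* tuples in one component, and each admissible tuple *switches off* a subset of $B$.

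1. Each operator has a component consisting of a single *opening tuple* of $n_{op}$ objects.

2. Each near test has its own component, with two objects $d_i^0,d_i^1$ at each position $i\le n_{op}$. A tuple is admissible if it takes one of the two at each position. It switches off the atom of $B$ owned by $x_i$, if there is one, exactly when it takes $d_i^1$.

3. The far tests of all operators are sorted by non-increasing arity and cut into *batches* of $Q^2$ tests, the last possibly smaller. The tests of a batch share one component, which we now describe.

A *pool* is a copy of $\mathbb F_q\times\mathbb F_q\times\{1,\dots,10\}$. For a *slope* $\sigma\in\mathbb F_q$, let

$$h_\sigma(u,w,k)=w-\sigma u.$$

We read this value as a string of $b$ bits, through a fixed bijection. If the largest arity in a batch is $n^*$, its component has a pool $\Pi_{i,y}$ of objects of position $i$ for each $i\le n^*$ and $y\in\mathbb F_Q$.

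Fix $\lambda_1,\lambda_2,\ldots\in\mathbb F_Q$ with $\lambda_i=\lambda_j$ iff $i\equiv j\pmod Q$, and fix a $q$-to-one map $\varphi:\mathbb F_Q\to\mathbb F_q$. Give the tests of the batch distinct *labels* $(g,t)\in\mathbb F_Q^2$. A tuple $\boldsymbol c$ is admissible for the test $(op,B)$ with label $(g,t)$ if

$$c_i\in\Pi_{i,\;g+\lambda_it}\qquad\text{for all } i\le n_{op}.$$

It switches off the $k$-th atom of $B$ owned by $x_i$ exactly when the $k$-th bit of $h_{\varphi(t)}(c_i)$ is 1.

Thus a pool serves up to $Q$ tests, while the pools of two objects at incongruent positions determine the test. This is what lets tests share objects without interfering.

**Initial state.** The state $s_0$ contains every ground atom except those of the form $\alpha(\boldsymbol c)$, where $\boldsymbol c$ is admissible for some test and switches off $\alpha$ in it.

**Choosing a tuple.** The procedure CHOOSE$(op,B,X)$ returns an admissible tuple that switches off exactly $X\subseteq B$. For a near test this is immediate. For a far test, $X$ prescribes a value $a_i$ of $h_{\varphi(t)}(c_i)$ at each position, with unused bits set to 0. The procedure sends the *request* $(\varphi(t),a_i)$ to the pool $\Pi_{i,g+\lambda_it}$.

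Within a pool, the *line* $(\sigma,a)$ is the set of objects on which $h_\sigma$ equals $a$. Let $z(\sigma,a)$ count the objects of this line that were spent on requests with a slope other than $\sigma$, and let

$$\Phi=\sum_{\sigma,a}2^{z(\sigma,a)}.$$

The pool answers the request $(\sigma,a)$ with an unspent object of that line whose spending would increase $\Phi$ least. If the action then fails, nothing is spent and $\Phi$ does not change.

**Algorithm 1**

```
1: initialise the sets of OLAM, and update them after every attempt
2: for each operator op do
3:     attempt op on its opening tuple
4: for each test (op, B) do
5:     for each nonempty X ⊆ B, in order of non-increasing size, do
6:         c ← CHOOSE(op, B, X)
7:         attempt op(c)
8:         if the attempt succeeded then go to the next test
9: return M
```

## Existence, correctness and optimality

**Lemma 1.** *Suppose that, under the OLAM updates, $\mathsf{pre}(op)=\mathsf{pre}'(op)$ and $\mathsf{eff}^-_?(op)=\emptyset$ for every $op$. Then $\mathcal M$ is equivalent to the GTM, and remains so.*

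*Proof.* The view of a success contains $\mathsf{pre}'$, so $\mathsf{pre}\supseteq\mathsf{pre}'$ always holds. Since $\mathsf{pre}$ and $\mathsf{eff}^-_?$ only shrink, the hypothesis persists. Only observed changes are recorded, so $\mathsf{eff}^\pm_!\subseteq\mathsf{eff}'^\pm$.

A true negative effect never belongs to $v'$. It therefore left $\mathsf{eff}^-_?$ by belonging to some $v$, and it was recorded at that moment. An atom of $\mathsf{eff}'^+\setminus\mathsf{pre}'$ left $\mathsf{pre}$ by being absent from the view of a success, and it too was recorded then. □

**Theorem 1** (Existence). *A signature has a universal instance if and only if it has no nullary predicate. In that case there is an instance with $(3W+1)(W+A)$ objects in which, for every GTM, every eager run of OLAM learns an equivalent domain.*

*Proof.* Let $p$ be nullary. If $p\in s_0$, take two domains without effects, one with all preconditions empty and one with all preconditions $\{p\}$. If $p\notin s_0$, take two domains with all preconditions $\{p\}$, one without effects and one whose operators delete $p$. In each case the two domains are inequivalent and give the learner the same observations.

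Now suppose that no predicate is nullary. For each $op$ and each $v\subseteq L_{op}$ with $|L_{op}\setminus v|\le1$, take a separate tuple with view $v$. This uses $W+A$ objects. The instance consists of $3W+1$ disjoint copies of this structure.

Consider a moment at which all earlier attempts were informative and the hypothesis of Lemma 1 fails. An informative success of $op$ shrinks $\mathsf{pre}$, $\mathsf{eff}^+_?$ or $\mathsf{eff}^-_?$, so there have been at most $3N_{op}$ of them. Hence at most $3W$ objects are spent, and some copy is untouched.

That copy offers an informative action. If $\mathsf{eff}^-_?(op)\ne\emptyset$, the view $L_{op}$ satisfies (4). If $\alpha\in\mathsf{pre}(op)\setminus\mathsf{pre}'(op)$, the view $L_{op}\setminus\{\alpha\}$ satisfies (3), because every nonempty member of $\mathsf{pre}_\perp$ contains a true precondition. So the run continues with another informative attempt.

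An action satisfying (4) succeeds, so an informative failure satisfies (3) and enlarges $\mathsf{pre}_\perp$. There are thus only finitely many informative attempts, and the hypothesis of Lemma 1 is eventually met. □

From now on, no predicate is nullary. We turn to the smaller instance of the previous section.

**Lemma 2.** *In $s_0$, the opening tuple of $op$ has view $L_{op}$. A tuple that is admissible for $(op,B)$ and switches off exactly $X$ has view $L_{op}\setminus X$.*

*Proof.* An atom missing from $s_0$ contains at least one object, and all its objects lie in the component of a test. This proves the first claim.

Let $\boldsymbol c$ be admissible for $\tau=(op,B)$ and switch off $X$. The atoms of $X$ are absent from its view by construction. Conversely, let $\alpha\in L_{op}$ and $\alpha(\boldsymbol c)\notin s_0$. Then $\alpha(\boldsymbol c)=\alpha'(\boldsymbol c')$, where $\boldsymbol c'$ is admissible for a test $\tau'$ and switches off $\alpha'$. The two tuples share an object, so $\tau$ and $\tau'$ have the same component. Each object has only one position, so $\alpha=\alpha'$, and $c_j=c'_j$ for every $x_j$ occurring in $\alpha$.

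If the component belongs to a near test, then $\tau=\tau'$. Otherwise $\alpha'$ is far, and contains $x_i,x_j$ with $\lambda_i\ne\lambda_j$. Since pools are disjoint, the labels $(g,t)$ and $(g',t')$ of the two tests satisfy

$$g+\lambda_it=g'+\lambda_it',\qquad g+\lambda_jt=g'+\lambda_jt'.$$

These equations give $t=t'$ and $g=g'$, so again $\tau=\tau'$.

Within a test, whether $\alpha$ is switched off depends only on the object bound to its owner. That object is the same in $\boldsymbol c$ and $\boldsymbol c'$, so $\alpha\in X$. □

The requests that a pool receives depend on the GTM. We must show that no GTM can exhaust a line that is needed later.

**Lemma 3.** *In every run of Algorithm 1,* CHOOSE *always finds a tuple of unspent objects.*

*Proof.* The objects of a near test are unspent until that test ends. Consider a pool $\Pi_{i,y}$. A test that uses it has $g=y-\lambda_it$, so these tests have distinct values of $t$. Each test has at most one success. The pool therefore spends at most $q$ objects on each slope, and at most $q^2$ in all.

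A line has $10q$ objects, and two lines of different slopes share exactly 10. We show by induction that, at every request, each line has at least $5q$ unspent objects.

Spending $c$ on a request $(\sigma,a)$ increases $\Phi$ by

$$\sum_{\sigma'\ne\sigma}2^{z(\sigma',\,h_{\sigma'}(c))}.$$

Summed over all $c$ on the requested line, this is at most $10\Phi$. By the induction hypothesis, each earlier request had at least $5q$ objects to choose from. So each object spent so far increased $\Phi$ by at most $2\Phi/q$. Initially $\Phi=q^2$, and hence now

$$\Phi\le q^2(1+2/q)^{q^2}\le q^2e^{2q}.$$

Since $q$ is a power of two, $2\log q\le q$. Every line thus has $z\le 2\log q+2q\log e\le4q$. At most $q$ more of its objects were spent on its own slope, which leaves at least $5q$. □

**Theorem 2** (Correctness). *Let no predicate be nullary and let $F\ge D$. For every GTM, Algorithm 1 returns an equivalent domain after at most $F$ failures. All its attempts are informative, so they form an initial segment of an eager run of OLAM.*

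*Proof.* By Lemma 2, each opening action has view $L_{op}$. It satisfies (4), succeeds, and empties $\mathsf{eff}^-_?(op)$.

By Lemmas 2 and 3, the attempt for $X$ has view $L_{op}\setminus X$. It succeeds iff $X\subseteq B\setminus\mathsf{pre}'(op)$. If this difference is empty, every attempt of the test fails. Otherwise, because larger sets come first, the first success has $X=B\setminus\mathsf{pre}'(op)$. In both cases the test removes exactly $B\setminus\mathsf{pre}'(op)$ from $\mathsf{pre}(op)$. The tests of $op$ partition $L_{op}$, so Lemma 1 applies at the end.

When $X$ is attempted, $B$ is still contained in $\mathsf{pre}(op)$, and so $\mathsf{pre}(op)\setminus v=X$. The nonempty members of $\mathsf{pre}_\perp(op)$ are sets attempted earlier, all different from $X$. Hence (3) holds.

Finally, a test has at most $2^{|B|}-1\le|B|\,2^{\beta-1}$ failures. The total is at most $D\,2^{\beta-1}\le F$. □

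OLAM's own stopping rule may allow further attempts after line 9. By Lemma 1 they are unnecessary, and the bound on failures does not include them.

**Theorem 3** (Size). *If no predicate is nullary and $F\ge D$, then, with an absolute constant,*

$$\mu_F(\Sigma)=O\!\left(U+\frac{D}{\log2D}+\frac{W}{\log(2F/D)}\right).$$

*Proof.* Fix an operator, and write $n=n_{op}$ and $N=N_{op}$. For a predicate of arity $r$, a parameter owns at most $\lceil n/Q\rceil^{r-1}$ near atoms. This equals 1 if $r=1$ or $n\le Q$. Otherwise it is at most $(2n/Q)^{r-1}\le(2/Q)\,n^{r-1}$.

There are therefore at most $|\mathcal P|+2N/(nQ)$ near blocks. There are at most $1+N/(nb)$ far blocks, and splitting adds at most $N/\beta$ pieces. Let $Y$ be the sum of $n_{op}$ over all tests $(op,B)$. Since $A\le U$ and $Q\ge2b$,

$$Y\le U+\frac{2D}{Q}+A+\frac Db+\frac W\beta\le 2U+\frac{2D}{b}+\frac W\beta .$$

The opening tuples use $A$ objects, and a near test uses $2n_{op}$. A batch uses $n^*Q$ pools of $10Q$ objects, that is, $10n^*Q^2$ objects. For each batch after the first, $n^*Q^2$ is at most the sum of the arities in the preceding batch, because the tests are sorted. Apart from the first batch, the instance thus has at most $A+10Y$ objects.

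If there is a first batch, some predicate has arity at least 2, and so $n^*\le\sqrt D$. Also $Q^2=2^{4b}\le16(2D)^{1/4}$. This batch has $O(D^{3/4})=O(D/\log2D)$ objects.

The claim follows from Theorem 2, since $b\ge\frac1{16}\log2D$ and $\beta\ge\frac12\log(2F/D)$. □

In the rest of the section we prove the lower bounds. Fix a universal instance with $m$ objects, and a learner that witnesses its universality.

**Lemma 4.** *For every GTM, each operator $op$ succeeds at least once, and $\mathsf{pre}'(op)$ is the intersection of the views of its successes.*

*Proof.* If $op$ never succeeds, we can change its effects to obtain an inequivalent GTM with the same run.

Every view of a success contains $\mathsf{pre}'(op)$. If all these views contain a further atom, add it to $\mathsf{pre}'(op)$. Successes remain successes with the same results, and failures remain failures. Again an inequivalent GTM has the same run, and the learner's output is wrong for one of the two. □

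Fix a predicate $p_0$, and call $p_0(x_i,\dots,x_i)$ the *token* of $x_i$. A domain is *consuming* if each operator requires and deletes the tokens of all its parameters, and has no other effect. Its other preconditions are arbitrary. In a consuming domain the successes have pairwise disjoint tuples, so each success has the view that its tuple had in $s_0$.

**Theorem 4** (Atoms on one parameter). *If no predicate is nullary, $\mu_\infty(\Sigma)\ge U$.*

*Proof.* For an object $c$, let $Z_c$ be the set of predicates $p\ne p_0$ with $p(c,\dots,c)\notin s_0$. For $S\subseteq\mathcal P\setminus\{p_0\}$, consider the consuming domain in which the other preconditions of each operator are the atoms $p(x_i,\dots,x_i)$, for all $p\in S$ and all $i$. Every spent object $c$ then has $Z_c\cap S=\emptyset$.

Take one of the $A$ pairs $(op,i)$ and a predicate $p\notin S\cup\{p_0\}$. By Lemma 4, some success of $op$ has an $i$-th argument $c$ with $p\in Z_c$. An object is used only once, so the pairs $(c,p)$ obtained in this way are distinct. Therefore

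$$\sum_{c\,:\,Z_c\cap S=\emptyset}|Z_c|\ \ge\ A\,(|\mathcal P|-1-|S|).$$

Averaging over all $S$ gives

$$\sum_c|Z_c|\,2^{-|Z_c|}\ \ge\ \tfrac12A\,(|\mathcal P|-1).$$

Each term is at most $\frac12$, and it vanishes if $Z_c=\emptyset$. So at least $A(|\mathcal P|-1)$ objects have $Z_c\ne\emptyset$.

For $S=\mathcal P\setminus\{p_0\}$, every operator must still succeed. This takes $A$ objects with $Z_c=\emptyset$. Hence $m\ge A|\mathcal P|=U$. □

**Theorem 5** (All atoms). *If no predicate is nullary, $\mu_\infty(\Sigma)\ge D/\log 8D$.*

*Proof.* There are $2^{D-A}$ consuming domains. By Lemma 4, each is determined by $s_0$ and the set of ground actions that succeed in its run.

Group these actions by operator and concatenate their tuples. The result has no repeated object, so it is a prefix of one of the $m!$ orderings of $\mathcal C$. The actions can be recovered from that ordering and the number of successes of each operator. These numbers sum to at most $m$, so they can be chosen in at most $\binom{m+|\mathcal O|}{m}\le2^{m+|\mathcal O|}$ ways.

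By Theorem 4, $|\mathcal O|\le A\le m$. Hence

$$2^D\le 2^{A}\,2^{m+|\mathcal O|}\,m!\le(8m)^m .$$

If $m\le D$, this gives $D\le m\log8D$. If $m>D$, the claim is immediate. □

**Theorem 6** (Limited failures). *If no predicate is nullary and $F$ is finite, every $F$-universal instance has at least $W/(10\log(F+2))$ objects.*

*Proof.* Take a learner that makes at most $F$ failures, and put $\ell=\log(F+2)\ge1$. Let each operator require and delete the tokens of its first $k_{op}=\lceil n_{op}/2\rceil$ parameters, with no other effect. Make each of its remaining atoms a precondition independently with probability $\frac12$.

Let $T_{op}$ be the number of successes of $op$. There are at most $m$ ground tokens and none is ever restored, so

$$\sum_{op}k_{op}T_{op}\le m. \tag{5}$$

Fix $op$ and the preconditions of all the other operators. Associate with the run the word $f_1\cdots f_{T_{op}}\#$, where $f_j\in\{0,\dots,F\}$ counts the failures of $op$ after its $(j-1)$-th success and before its $j$-th.

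This word determines the run, by induction on the attempts. The learner's next action depends only on the history. The word gives the outcome if the action is an instance of $op$, and the fixed preconditions give it otherwise. The effects are the same for all the domains considered. By Lemma 4, the word therefore determines $\mathsf{pre}'(op)$.

The words thus form a prefix-free code, over $F+2$ letters, for $2^{N_{op}-k_{op}}$ equally likely choices. The expected length of such a code is at least the entropy divided by $\ell$, so

$$\ell\,(\mathbb E\,T_{op}+1)\ \ge\ N_{op}-k_{op}\ \ge\ \tfrac12(N_{op}-1),$$

where the last step uses $n_{op}\le N_{op}$. The inequality survives averaging over the other operators. Since $T_{op}\ge1$ and $\ell\ge1$, it implies $N_{op}\le5\ell\,\mathbb E\,T_{op}$. Taking expectations in (5) gives $m\ge W/(10\ell)$. □

**Theorem 7** (Optimal size). *For every signature without nullary predicates and every $F$ with $D^2\le F\le\infty$,*

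$$\mu_F(\Sigma)=\Theta\!\left(U+\frac{D}{\log2D}+\frac{W}{\log2F}\right),$$

*with constants independent of $\Sigma$ and $F$.*

*Proof.* For $F\ge D^2$ we have $\log(2F/D)\ge\frac12\log2F$, so Theorem 3 gives the upper bound. Since $\mu_F\ge\mu_\infty$, Theorems 4, 5 and 6 bound $\mu_F$ below by a constant multiple of each of the three terms. □

## Examples

Table 1 evaluates Theorem 7 on four families of signatures.

Table 1: Order of growth of $D$ and of the least number of objects, with unlimited failures and with at most $D^2$ failures.

| Signature | $D$ | $\mu_\infty$ | $\mu_{D^2}$ |
|---|---|---|---|
| One $n$-ary operator, $n$ unary predicates | $n^2$ | $n^2$ | $n^3/\log n$ |
| One $n$-ary operator, one binary predicate | $n^2$ | $n^2/\log n$ | $n^3/\log n$ |
| One $n$-ary operator, one predicate of fixed arity $r\ge2$ | $n^r$ | $n^r/\log n$ | $n^{r+1}/\log n$ |
| $K$ operators, $R$ predicates, all arities positive and bounded | $KR$ | $KR$ | $KR$ |

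The first two rows have the same number of domains, yet with unlimited failures the binary signature needs fewer objects. The unary facts about an object are the same in every tuple that contains it. Its binary facts depend on the other arguments, so one object can be a candidate for many different tests. The saving has a price: by Theorems 3 and 6, an instance with $O(n^2/\log n)$ objects is possible in the second row exactly when $\log F=\Omega(n\log n)$.

Three changes to the setting help to locate the source of the difficulty.

**Several instances.** OLAM was evaluated on sequences of instances. Without nullary predicates, a run through any fixed sequence can be simulated in the disjoint union of its members. Our lower bounds therefore apply to the total number of objects in such a sequence, with repeated instances counted each time.

**Resets.** If the agent may return to $s_0$ at will, $n+2$ objects suffice in the second row. Make every atom true except $p(c,c)$ and $p(c',c'')$, for three distinct objects $c,c',c''$. Every view that omits at most one atom then occurs, and the agent can try them all. Thus the growth from $n+2$ to $\Theta(n^2/\log n)$ is due to the absence of resets.

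**Negative preconditions.** If these are allowed, a universal instance needs at least $2^{N_{op}/n_{op}}$ objects, which is $2^n$ in the second row. Indeed, suppose that some $v\subseteq L_{op}$ is not the view of any tuple in $s_0$. Let $op$ require exactly the view $v$, and let the other operators have no effects. Then $op$ never succeeds, and its effects cannot be learned. So all $2^{N_{op}}$ views must occur among at most $m^{n_{op}}$ tuples. The usual compilation into complementary predicates avoids this bound only if the initial state may violate complementarity.

## Conclusions

For fully observable, untyped STRIPS with positive preconditions and distinct arguments, a single instance suffices to learn every domain without resets exactly when the signature has no nullary predicate. Formula (2) gives its least size up to absolute constants, for unlimited failures and for every budget $F\ge D^2$. The update rules of OLAM attain this size once the instance and the order of the experiments are chosen together.

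Our instances need not satisfy the invariants of any intended application, so they suit simulators better than physical environments. The lower bounds also hold when the initial state is restricted, as long as all domains have to be identified. We leave open the leading constants, and the exact order of $\mu_F$ when $F$ is close to $D$.
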